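\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\title{A Short Proof of Validity for Distributional Equivalence Test-then-pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\ind{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\opr}{\operatorname{o}_{\Pr}}
\newcommand{\Opr}{\operatorname{O}_{\Pr}}
\newcommand{\pperm}{\phi_{\mathrm{perm}}}
\newcommand{\pboot}{\phi_{\mathrm{boot}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
A test-then-pool (TTP) procedure uses a preliminary test to decide whether historical controls enter the analysis of a trial. Yang, Liu and Evans recently introduced a kernel version of this design. Their main theorem bounds the asymptotic Type-I error of the two-stage procedure, and a corollary applies it to partial bootstrap and partial permutation tests. Their argument passes through limit theorems in function spaces and through an analysis conditional on the pooling decision.

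We prove the main theorem, under weaker hypotheses, together with its consistency counterpart, from a single inequality. We then treat the concrete tests from first principles, using only the variance of a sample mean, exchangeability and the one-dimensional Berry--Esseen bound. This recovers the consistency corollary in full. It recovers the validity corollary except when the control arms are exactly at the equivalence radius, or when the bootstrap statistic has zero limiting variance. Neither exception can be removed: we show that the corollary, as stated, is false in both.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
When a randomized trial has few concurrent controls, it is tempting to add controls from an earlier study. The test-then-pool (TTP) approach \citep{viele2014} runs a \emph{fusion test} on the two control samples, and then runs a \emph{causality test} for a treatment effect, with or without the historical data. \citet{li2020} take the fusion test to be an equivalence test. Because the current controls are used in both stages, the level of the combined procedure requires proof. For Gaussian means it can exceed the nominal level \citep[Theorem 1]{xu2025}.

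\citet{yang2026}, henceforth YLE, compare entire distributions through the maximum mean discrepancy (MMD). They combine the equivalence test of \citet{liu2026} with two resampling schemes that tolerate unequal control arms. Their main result, Theorem 3.12, gives conditions under which the overall procedure has asymptotic level $\alpha$, and their Theorem 3.16 is its analogue for consistency. Their Corollaries 3.17 and 3.18 specialize these theorems to the MMD tests. We know of no other proof of these results.

The argument of YLE uses a central limit theorem in Hilbert space, a strong law in Banach space, the Dvoretzky--Kiefer--Wolfowitz inequality, a finite-population Glivenko--Cantelli theorem, Hadamard differentiability, and the calibration theorem of \citet{liu2026}. Each guarantee for the pooled tests is then revisited conditionally on pooling. Our proof of validity and consistency needs none of these steps, and quotes no result of YLE.

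The paper contains:
\begin{itemize}
\item A joint proof, in a few lines, of YLE's Theorems 3.12 and 3.16 at full strength (Theorem~\ref{thm:general}).
\item An elementary proof of their Corollary 3.18, and of their Corollary 3.17 outside two exceptional cases (Theorem~\ref{thm:mmd}).
\item Proofs that Corollary 3.17 fails in those cases (Propositions~\ref{prop:boundary} and~\ref{prop:degenerate}).
\end{itemize}

The individual tools are classical. That a consistent preliminary choice does not affect pointwise limits is familiar from model selection \citep{potscher1991}. Our treatment of permutation tests follows \citet{hoeffding1952} and \citet{hemerik2018}, and \citet{rindt2020} used Hoeffding's approach to simplify consistency proofs for kernel independence tests. Applying the Berry--Esseen bound to the bootstrap goes back to \citet{singh1981}.

Section~\ref{sec:background} defines the procedure, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} comments on their scope. Appendices~\ref{app:auxiliary} and~\ref{app:main} hold the complete proof of validity and consistency. Appendix~\ref{app:counter} concerns only the counterexamples, and Appendix~\ref{app:unbounded} treats unbounded kernels.

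\section{Background}
\label{sec:background}
We observe three independent i.i.d.\ samples in $\R$: current controls $x_1^c,\dots,x_m^c$ from $Q_c$, historical controls $x_1^h,\dots,x_\ell^h$ from $Q_h$, and treated outcomes $x_1^t,\dots,x_n^t$ from $Q_t$. Their empirical measures are $Q_c^m$, $Q_h^\ell$ and $Q_t^n$. The hypotheses are $\cH_0:Q_c=Q_t$ and $\cH_1:Q_c\ne Q_t$. Limits are taken as $n\to\infty$ with the three distributions fixed, and $\alpha,\alpha_f\in(0,1)$ are the levels of the causality and fusion tests. The $p$-quantile of a distribution function $F$ is $\inf\{z:F(z)\ge p\}$. For the standard normal distribution function $\Phi$ it is written $z_p$.

We keep the standing assumptions of YLE (their Section 2.2 and Assumption 3.2).

\begin{assumption}[Kernel and sample sizes]
\label{ass:standing}
The kernel $k$ is fixed, measurable, positive definite and characteristic, with $k(x,x)\le K<\infty$ for all $x$. The ratios $c_1=m/n$ and $c_2=\ell/n$ are constants in $(0,1]$.
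\end{assumption}

\subsection{MMD and mean embeddings}
Let $\cH_k$ be the reproducing kernel Hilbert space of $k$. A distribution $R$ has mean embedding $\xi_R=\E_{X\sim R}\,k(\cdot,X)$, and the MMD is $D(P,Q)=\|\xi_P-\xi_Q\|$ \citep{gretton2012}. That $k$ is characteristic means that $D(P,Q)>0$ whenever $P\ne Q$. Write $\xi_c,\xi_h,\xi_t$ for the embeddings of the three arms and $\hat\xi_c,\hat\xi_h,\hat\xi_t$ for their empirical versions. Put
\[
\gamma=\frac{m}{m+\ell},\qquad \lambda=\frac{n}{m+n},\qquad \rho=\lambda(1-\gamma)\in(0,1).
\]
The fused control sample is $Q_f^{m+\ell}=\gamma Q_c^m+(1-\gamma)Q_h^\ell$. We work with the two vectors
\[
u=\xi_t-\xi_c,\qquad v=(1-\gamma)(\xi_h-\xi_c),
\]
and their empirical versions $\hat u,\hat v$. The vector $v$ is also a bounded function, $v(x)=\langle v,k(\cdot,x)\rangle$, and we set
\[
\sigma_c^2=\Var_{X\sim Q_c}v(X),\qquad s^2=4(1+1/c_1)\sigma_c^2 .
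\]

\subsection{Equivalence TTP}
\label{sec:procedure}
Fix a radius $\theta>0$, and let $q_f$ be the $(1-\alpha_f)$-quantile of $S=\|\hat\xi_c-\xi_c\|+\|\hat\xi_h-\xi_h\|$. The fusion test is
\[
\phi_f=\ind\big\{\theta-D(Q_c^m,Q_h^\ell)>q_f\big\},
\]
and $\phi_f=1$ means that the controls are merged. In practice $q_f$ is estimated by bootstrapping each control sample.

A \emph{permutation test} relabels the $m+n$ current observations uniformly at random and leaves the historical sample in place. It rejects when the observed statistic strictly exceeds the $(1-\alpha)$-quantile of the list formed by that statistic and $B$ independent relabelled copies. Here $B$ is fixed. We also allow $B=\infty$, in which case the list runs over all $(m+n)!$ relabellings. There are three causality tests.
\begin{enumerate}
\item The unmerged test $\phi_0$ is the permutation test based on $T_0=D^2(Q_c^m,Q_t^n)=\|\hat u\|^2$.
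\item The partial permutation test $\pperm$ is the permutation test based on $T=D^2(Q_f^{m+\ell},Q_t^n)=\|\hat u-\hat v\|^2$.
\item The partial bootstrap test $\pboot$ is based on
\[
\Delta=\sqrt n\,\big\{D^2(Q_f^{m+\ell},Q_t^n)-D^2(Q_f^{m+\ell},Q_c^m)\big\}=\sqrt n\,\langle\hat u,\hat u-2\hat v\rangle .
\]
A replicate $\Delta^\ast$ is obtained by drawing both current arms from $Q_c^m$ and the historical arm from $Q_h^\ell$, independently and with replacement. The test rejects when $\Delta>\hat q_{1-\alpha}$, the $(1-\alpha)$-quantile of $\Delta^\ast$ given the data (the convention of YLE, Remark 3.7).
\end{enumerate}
Superscripts $\pi$ and $\ast$ mark relabelled and bootstrapped quantities, and $\Pr^\ast$ denotes probability given the data. With $\phi_1$ equal to either $\pperm$ or $\pboot$, the overall decision is
\begin{equation}
\label{eq:ttp}
\phi_\ast=(1-\phi_f)\,\phi_0+\phi_f\,\phi_1 .
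\end{equation}
For $B<1/\alpha-1$ a permutation test can never reject, so all statements about consistency assume $B\ge1/\alpha-1$.

\section{Results}
\label{sec:results}
We first record what is needed about each stage separately, and then combine the stages.

\subsection{Fusion test}
\begin{proposition}[Probability of merging]
\label{prop:fusion}
Under Assumption~\ref{ass:standing}, $\Pr(\phi_f=1)$ tends to $0$ if $D(Q_c,Q_h)>\theta$, and to $1$ if $D(Q_c,Q_h)<\theta$. This holds with either the exact or the bootstrapped $q_f$. With the exact $q_f$, we also have $\Pr(\phi_f=1)\le\alpha_f$ for every $n$ whenever $D(Q_c,Q_h)\ge\theta$.
\end{proposition}
See Appendix~\ref{pf:fusion} for the proof.

\subsection{Causality tests}
\begin{proposition}[Validity of each test]
\label{prop:level}
Under Assumption~\ref{ass:standing} and $\cH_0$:
\begin{enumerate}
\item $\Pr(\phi_0=1)\le\alpha$ and $\Pr(\pperm=1)\le\alpha$ for every $n$;
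\item if $\sigma_c>0$, then $\Pr(\pboot=1)\to\alpha$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Consistency of each test]
\label{prop:power}
Under Assumption~\ref{ass:standing} and $\cH_1$, we have $\Pr(\phi_0=1)\to1$. Moreover, $\Pr(\phi_1=1)\to1$ provided that
\begin{equation}
\label{eq:gap}
2\langle u,v\rangle<
\begin{cases}
\|u\|^2, & \phi_1=\pboot,\\
(1+\rho)\|u\|^2, & \phi_1=\pperm.
\end{cases}
\end{equation}
\end{proposition}
These are proved in Appendices~\ref{pf:level} and~\ref{pf:power}. Condition \eqref{eq:gap} is automatic when $Q_h=Q_c$. Otherwise, dividing by $(1-\gamma)\|u\|$ turns its left side into $2D(Q_h,Q_c)\cos\beta$, where $\beta$ is the angle between $u$ and $v$. It is therefore exactly the hypothesis of YLE's Corollary 3.18.

\subsection{The overall procedure}
The main theorem concerns arbitrary fusion and causality tests.

\begin{theorem}[Overall validity and consistency]
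\label{thm:general}
Fix $Q_c,Q_h,Q_t$. Let $\phi_f$ and $\phi_\ast$ be any sequences of tests such that $\Pr(\phi_f=1)\to0$ if $D(Q_c,Q_h)>\theta$. Let $J=\{0\}$ if $D(Q_c,Q_h)>\theta$, and $J=\{0,1\}$ otherwise.
\begin{enumerate}
\item Under $\cH_0$, if $\limsup_n\Pr(\phi_\ast=1\mid\phi_f=j)\le\alpha$ for each $j\in J$, then $\limsup_n\Pr(\phi_\ast=1)\le\alpha$.
\item Under $\cH_1$, if $\Pr(\phi_\ast=1\mid\phi_f=j)\to1$ for each $j\in J$, then $\Pr(\phi_\ast=1)\to1$.
\end{enumerate}
\end{theorem}
The two parts contain YLE's Theorems 3.12 and 3.16, which additionally prescribe the limit of $\Pr(\phi_f=1)$ when $D(Q_c,Q_h)\le\theta$. Our proof, in Appendix~\ref{pf:general}, starts like theirs from the law of total probability. Subtracting the target error rate first removes the separate analysis of three regimes.

For the MMD tests, the conditional hypotheses can be bypassed altogether.

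\begin{theorem}[Validity and consistency of equivalence TTP]
\label{thm:mmd}
Under Assumption~\ref{ass:standing}, the procedure \eqref{eq:ttp} has the following properties.
\begin{enumerate}
\item Under $\cH_0$ with $D(Q_c,Q_h)\ne\theta$, partial permutation gives $\limsup_n\Pr(\phi_\ast=1)\le\alpha$. So does partial bootstrap, provided that $\sigma_c>0$ or $D(Q_c,Q_h)>\theta$.
\item Under $\cH_0$ with $D(Q_c,Q_h)=\theta$ and the exact $q_f$, both versions satisfy $\Pr(\phi_\ast=1)\le\alpha+\alpha_f$ for every $n$.
\item Under $\cH_1$ and \eqref{eq:gap}, $\Pr(\phi_\ast=1)\to1$, whatever fusion test is used.
\end{enumerate}
\end{theorem}
Appendix~\ref{pf:mmd} gives the proof. Part 3 contains YLE's Corollary 3.18.

\begin{remark}[The variance condition]
\label{rem:variance}
If $Q_h\ne Q_c$ and $Q_h$ is absolutely continuous with respect to $Q_c$, then $\sigma_c>0$. Otherwise $v$ would equal the same constant almost surely under both laws, and then $\|v\|^2=(1-\gamma)(\E_{Q_h}v-\E_{Q_c}v)=0$.
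\end{remark}

\subsection{The two exceptional cases}
YLE's Corollary 3.17 asserts asymptotic level $\alpha$ also when $D(Q_c,Q_h)=\theta$, and for the bootstrap it assumes only $Q_h\ne Q_c$. Theorem~\ref{thm:mmd} does not give these two claims, and both are false. Appendix~\ref{app:counter} proves the following.

\begin{proposition}[Failure at the equivalence radius]
\label{prop:boundary}
Suppose Assumption~\ref{ass:standing} holds, $\cH_k$ is separable, and $B=\infty$. If $Q_c=Q_t$, $D(Q_c,Q_h)=\theta$ and $\sigma_c>0$, then for all $\alpha,\alpha_f\in(0,1)$ and both choices of $\phi_1$,
\[
\lim_{n\to\infty}\Pr(\phi_\ast=1)>\alpha .
\]
The same holds if $q_f$ is replaced by the corresponding quantile of the bootstrap distribution.
\end{proposition}

\begin{proposition}[Failure with zero variance]
\label{prop:degenerate}
Let $k$ be a Gaussian kernel, $Q_c=Q_t$ be uniform on $\{-1,1\}$, and $Q_h=\delta_0$. Let $m=n/3$, $\ell=2n/3$ and $\theta>D(Q_c,Q_h)$. With partial bootstrap, $\limsup_n\Pr(\phi_\ast=1)>\alpha$ for some $\alpha\in(0,1)$.
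\end{proposition}

\begin{remark}[Source of the discrepancy]
These propositions are compatible with Theorem~\ref{thm:general}, because it is the conditional hypotheses that fail. At the radius, merging has limiting probability strictly between $0$ and $1$, and it favours current controls that have drifted towards $Q_h$. YLE's Proposition A.2 checks that a remainder stays small after conditioning on this event, but the conditioning also shifts the leading term. Their Theorem A.4 would need the event to be determined by the historical sample and the \emph{unlabelled} current sample, whereas it depends on the labels. Finally, when $\sigma_c=0$ the limit in their Proposition 3.4 is a point mass, so weak convergence no longer gives uniform convergence of distribution functions.
\end{remark}

\section{Discussion}
\label{sec:discussion}
Away from the radius, equivalence TTP is valid because its first stage is asymptotically deterministic. The guarantee is thus pointwise in the three distributions, a familiar limitation of inference after selection \citep{leeb2005}. Finite-sample control for every $Q_h$ is available if the fusion decision is recomputed within each permutation, since the argument of Appendix~\ref{pf:level} applies to the single statistic $(1-\phi_f)T_0+\phi_fT$. This remedy is known. \citet{zhu2025} use it for selective borrowing, and \citet{ren2025} also obtain valid permutation tests by holding external data fixed.

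Proposition~\ref{prop:degenerate} does not identify the levels at which the bootstrap fails. We have not determined whether it remains valid at conventional levels, such as $\alpha=0.05$, when $\sigma_c=0$.

\appendix
\section{Auxiliary results}
\label{app:auxiliary}

\subsection{Observed and resampled means}
\begin{lemma}
\label{lem:variance}
Let $Y_1,\dots,Y_N$ be Hilbert-space-valued, with mean $\mu$ and $\E\|Y_1\|^2\le K$. Suppose they are i.i.d., or are drawn uniformly without replacement from a finite list. Then $\E\|N^{-1}\sum_iY_i-\mu\|^2\le K/N$.
\end{lemma}
\begin{proof}
Expand the square. Each diagonal term $\E\|Y_i-\mu\|^2$ is at most $K$. The cross terms vanish in the i.i.d.\ case. For a list $(y_a)$, each cross term is a positive multiple of
$\sum_{a\ne b}\langle y_a-\mu,y_b-\mu\rangle=-\sum_a\|y_a-\mu\|^2\le0$.
\end{proof}

Apply the lemma to the vectors $k(\cdot,x)$, first for the data and then, given the data, for the resamples. Both bootstrapped current arms are centred at $\hat\xi_c$, and both relabelled current arms are centred at $\hat\xi_c+\lambda\hat u$. By Markov's inequality, under the joint law of the data and the resampling,
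\begin{equation}
\label{eq:limits}
\begin{aligned}
(\hat u,\hat v)&=(u,v)+\Opr(n^{-1/2}),\\
(\hat u^\ast,\hat v^\ast)&=(0,v)+\Opr(n^{-1/2}),\\
(\hat u^\pi,\hat v^\pi)&=(0,v-\rho u)+\Opr(n^{-1/2}).
\end{aligned}
\end{equation}

\subsection{Critical values}
\begin{lemma}
\label{lem:threshold}
Suppose a resampled statistic $T'$ tends in probability to a constant $t'$. Let $q$ be its conditional $(1-\alpha)$-quantile, or any quantity bounded above by the largest of a fixed number $B$ of replicates. Then $\Pr(q>z)\to0$ for every $z>t'$.
\end{lemma}
\begin{proof}
In the first case $q>z$ forces $\Pr^\ast(T'>z)>\alpha$, so $\Pr(q>z)\le\Pr(T'>z)/\alpha$ by Markov's inequality. In the second case $\Pr(q>z)\le B\Pr(T'>z)$.
\end{proof}
The second case covers the permutation critical value for finite $B\ge1/\alpha-1$, because the replicates then make up a fraction $B/(B+1)\ge1-\alpha$ of the list.

\section{Main proofs}
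\label{app:main}

\subsection{Proof of Proposition~\ref{prop:fusion}}
\label{pf:fusion}
\begin{proof}
The triangle inequality gives $|D(Q_c^m,Q_h^\ell)-D(Q_c,Q_h)|\le S$. By Lemma~\ref{lem:variance}, $S$ and its bootstrap version tend to $0$ in probability. Hence $q_f\to0$, and by Lemma~\ref{lem:threshold} so does its bootstrap estimate. Thus $\theta-D(Q_c^m,Q_h^\ell)-q_f\to\theta-D(Q_c,Q_h)$ in probability, which gives both limits. If $D(Q_c,Q_h)\ge\theta$, then merging implies $S>q_f$, an event of probability at most $\alpha_f$ for the exact $q_f$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}
\label{pf:level}
\begin{proof}
\emph{Permutation tests.} At most a fraction $\alpha$ of the entries of a list strictly exceed its $(1-\alpha)$-quantile. It suffices to see that all entries are equally likely to do so. Under $\cH_0$, relabelling preserves the joint law of the three samples. This settles $B=\infty$, since relabelling also preserves the quantile. For finite $B$, first relabel the data by an independent uniform permutation $\pi_0$. The entries are then the statistics at the i.i.d.\ uniform permutations $\pi_0,\pi_0\pi_1,\dots,\pi_0\pi_B$, so they are exchangeable.

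\emph{Partial bootstrap.} We use the Berry--Esseen theorem \citep[Section XVI.5]{feller1971} in the following form. If the $Y_i$ are independent centred real variables with $|Y_i|\le b$ and total variance $\tau^2>0$, then for an absolute constant $C$,
\begin{equation}
\label{eq:be}
\sup_z\Big|\Pr\Big(\sum\nolimits_iY_i\le z\Big)-\Phi(z/\tau)\Big|\le Cb/\tau .
\end{equation}
Since $u=0$, \eqref{eq:limits} gives $\Delta=L+\opr(1)$ and $\Delta^\ast=L^\ast+\opr(1)$, where
\[
L=-2\sqrt n\,\langle\hat u,v\rangle=2\sqrt n\,\Big\{\frac1m\sum_{i=1}^m v(x_i^c)-\frac1n\sum_{j=1}^n v(x_j^t)\Big\},
\qquad L^\ast=-2\sqrt n\,\langle\hat u^\ast,v\rangle .
\]
Subtracting $\E_{Q_c}v$ from the function $v$ does not change $L$. So $L$ is a sum of independent centred terms, uniformly bounded by $\operatorname{O}(n^{-1/2})$, with total variance $s^2>0$. Given the data, $L^\ast$ is the same sum with $Q_c^m$ in place of $Q_c$. Its variance $4(1+1/c_1)\Var_{Q_c^m}v$ tends to $s^2$ in probability, by Lemma~\ref{lem:variance} applied to the bounded functions $v$ and $v^2$. Also $\Pr^\ast(|\Delta^\ast-L^\ast|>\epsilon)\to0$ in probability for every $\epsilon>0$, because its expectation tends to $0$. Hence \eqref{eq:be} yields, for each $z$,
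\[
\Pr(\Delta\le z)\to\Phi(z/s),\qquad {\Pr}^\ast(\Delta^\ast\le z)\to\Phi(z/s)\ \text{in probability}.
\]
The second limit at $z=sz_{1-\alpha}\pm\epsilon$ shows that $\hat q_{1-\alpha}\to sz_{1-\alpha}$ in probability. The first then gives $\Pr(\Delta>\hat q_{1-\alpha})\to\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:power}}
\label{pf:power}
\begin{proof}
By \eqref{eq:limits}, each statistic and its replicate have the following limits in probability:
\[
\begin{array}{c|c|c}
\text{Statistic} & \text{Observed} & \text{Resampled}\\ \hline
T_0 & \|u\|^2 & 0\\
\Delta/\sqrt n & \|u\|^2-2\langle u,v\rangle & 0\\
T & \|u-v\|^2 & \|\rho u-v\|^2
\end{array}
\]
By Lemma~\ref{lem:threshold}, a test is consistent whenever its observed limit exceeds its resampled limit. In the first row this holds because $u\ne0$. In the other two rows it is condition \eqref{eq:gap}, since
\[
\|u-v\|^2-\|\rho u-v\|^2=(1-\rho)\big\{(1+\rho)\|u\|^2-2\langle u,v\rangle\big\}. \qedhere
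\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\label{pf:general}
\begin{proof}
Take $E=\{\phi_\ast=1\}$ and $c=\alpha$ in part 1, and $E=\{\phi_\ast=0\}$ and $c=0$ in part 2. By total probability, omitting any term with $\Pr(\phi_f=j)=0$,
\[
\Pr(E)-c\le\sum_{j=0}^1\Pr(\phi_f=j)\,\max\big\{\Pr(E\mid\phi_f=j)-c,\,0\big\}.
\]
All factors lie in $[0,1]$. For $j\in J$ the second factor tends to $0$, and for $j\notin J$ the first does.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mmd}}
\label{pf:mmd}
\begin{proof}
Since $\phi_\ast=\phi_j$ on the event $\{\phi_f=j\}$,
\[
\Pr(\phi_\ast=1)\le\Pr(\phi_j=1)+\Pr(\phi_f\ne j),\qquad j=0,1 .
\]
Take $j=1$ if $D(Q_c,Q_h)<\theta$ and $j=0$ otherwise. Propositions~\ref{prop:fusion} and~\ref{prop:level} then give parts 1 and 2. Part 3 follows from $\Pr(\phi_\ast=0)\le\Pr(\phi_0=0)+\Pr(\phi_1=0)$ and Proposition~\ref{prop:power}.
\end{proof}

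\section{Proofs for the exceptional cases}
\label{app:counter}

\subsection{Proof of Proposition~\ref{prop:boundary}}
This counterexample is the only place where we use limit theorems in Hilbert space. Let $k$ be bounded and $\cH_k$ separable, and let $\Sigma_R$ be the covariance operator of $k(\cdot,X)$ for $X\sim R$.
\begin{enumerate}
\item[(a)] For an i.i.d.\ sample of size $N$ from $R$, $\sqrt N(\hat\xi-\xi_R)$ converges weakly to $\cN(0,\Sigma_R)$.
\item[(b)] The conditional law of its bootstrap version $\sqrt N(\hat\xi^\ast-\hat\xi)$ has the same weak limit, in probability.
\item[(c)] Under $\cH_0$, the conditional law of $\sqrt n\,\hat u^\pi$ converges weakly, in probability, to $\cN(0,(1+1/c_1)\Sigma_{Q_c})$.
\end{enumerate}
Fact (a) is the Hilbert space central limit theorem \citep[Section 1.8]{vdvw1996}. It makes the unit ball of $\cH_k$ a Donsker class, and (b) and (c) are Theorems 3.6.1 and 3.7.1 of the same book applied to that class.

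\begin{proof}
By (a), $\sqrt n(\hat\xi_c-\xi_c,\hat\xi_h-\xi_h,\hat\xi_t-\xi_t)$ converges weakly to a triple $(G_c,G_h,G_t)$ of independent centred Gaussian vectors. Put
\[
G=G_t-G_c,\qquad G_d=(1-\lambda)G_c+\lambda G_t,\qquad Z=-2\langle G,v\rangle/s\sim\cN(0,1).
\]
The cross-covariance of $G$ and $G_d$ is $\{\lambda-(1-\lambda)/c_1\}\Sigma_{Q_c}=0$, so they are independent. Since $\sigma_c>0$, neither $G$ nor $G_c$ is zero. The squared norm of a centred Gaussian vector is a weighted sum of independent $\chi_1^2$ variables. Hence $\|G\|$ and $\|G_c\|+\|G_h\|$ have continuous distribution functions, strictly increasing on $(0,\infty)$. Let $r$ and $\kappa$ be their $(1-\alpha)$- and $(1-\alpha_f)$-quantiles, respectively. We identify the limit of each decision.

\emph{Unmerged test.} By (c), the critical value for $\sqrt n\|\hat u\|$ tends to $r$ in probability. The limiting decision is $I_0=\ind\{\|G\|>r\}$.

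\emph{Merged tests.} Appendix~\ref{pf:level} shows that the limiting decision for $\pboot$ is $I_1=\ind\{Z>z_{1-\alpha}\}$. For $\pperm$, the vector $\tilde v=\hat v-\rho\hat u$ is unchanged by relabelling and tends to $v$ in probability. As $T=\|(1-\rho)\hat u-\tilde v\|^2$, the test is unchanged if $T$ is replaced by
\[
\frac{\sqrt n\,(T-\|\tilde v\|^2)}{1-\rho}=-2\sqrt n\,\langle\hat u,v\rangle+\opr(1).
\]
The same expansion holds after relabelling. By (c), the critical value tends to $sz_{1-\alpha}$ in probability, so the limiting decision is again $I_1$.

\emph{Fusion test.} We have $\sqrt n\,q_f\to\kappa$ by (a), and the same holds in probability for the bootstrapped value by (b). Let $e=v/\|v\|$. Differentiating the norm at $\xi_h-\xi_c=\theta e$ and using $G_c=G_d-\lambda G$ gives
\[
\sqrt n\,\big\{\theta-D(Q_c^m,Q_h^\ell)\big\}\rightsquigarrow\langle e,G_c-G_h\rangle=aZ+W,
\qquad a=\frac{\lambda s}{2\|v\|}>0,\quad W=\langle e,G_d-G_h\rangle .
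\]
Here $W$ is normal with positive variance and is independent of $G$. The limiting probability of merging, given $G$, is therefore $h(Z)$, where $h(z)=\Pr(az+W>\kappa)$ is strictly increasing.

These convergences hold jointly, and each decision boundary has limiting probability $0$. Since $\E I_0=\E I_1=\alpha$,
\[
\lim_n\Pr(\phi_\ast=1)=\E\big[I_0+h(Z)(I_1-I_0)\big]=\alpha+\E\big[\{h(Z)-h(z_{1-\alpha})\}(I_1-I_0)\big].
\]
As in the proof of the Neyman--Pearson lemma, the last integrand is nonnegative, and it is almost surely positive on $\{I_1\ne I_0\}$. That event has positive probability: replacing $G$ by $-G$ preserves its law and $I_0$, but changes $I_1$ whenever $|Z|>|z_{1-\alpha}|$.
\end{proof}

For example, take a Gaussian kernel, $m=\ell=n$, $Q_c=Q_t=\mathrm{Bernoulli}(0.4)$, $Q_h=\mathrm{Bernoulli}(0.6)$ and $\theta=D(Q_c,Q_h)$. Remark~\ref{rem:variance} gives $\sigma_c>0$. Here $I_0=\ind\{|Z|>z_{1-\alpha/2}\}$ and $h(z)=\Phi\big((z-\sqrt2\kappa_0)/\sqrt3\big)$, where $\kappa_0$ is the $(1-\alpha_f)$-quantile of $|Z_1|+|Z_2|$ for independent standard normal $Z_1,Z_2$. The limiting Type-I error is
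\[
\alpha+\int_0^{\alpha/2}\big\{h(z_{1-\alpha+p})-h(z_p)\big\}\,dp ,
\]
which is about $0.0515$ for $\alpha=\alpha_f=0.05$.

\subsection{Proof of Proposition~\ref{prop:degenerate}}
\begin{proof}
By Proposition~\ref{prop:fusion}, $\phi_\ast=\pboot$ with probability tending to $1$. The quantile transform gives
\[
\int_0^1\Pr(\Delta>\hat q_{1-\alpha})\,d\alpha=\Pr(\Delta>\Delta^\ast).
\]
If the procedure were asymptotically valid at every level, the reverse Fatou lemma would give $\limsup_n\Pr(\Delta>\Delta^\ast)\le1/2$. We show that the limit exceeds $1/2$.

Let $g=\{k(\cdot,1)-k(\cdot,-1)\}/2$, so that $k(\cdot,x)=\xi_c+xg$ for $x=\pm1$. The function $v$ is even, so $\langle g,v\rangle=0$ and $\sigma_c=0$. With $\bar x$ and $\bar y$ the current control and treatment means, $\hat u=(\bar y-\bar x)g$ and $\hat v=v-\tfrac23\bar xg$. Hence
\[
\sqrt n\,\Delta/\|g\|^2=U_nM_n,\qquad U_n=\sqrt n(\bar y-\bar x),\quad M_n=\sqrt n(\bar y+\bar x/3).
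\]
Because $m=n/3$, the variables $U_n$ and $M_n$ are uncorrelated, and they converge jointly to independent nondegenerate centred normals $U$ and $M$. Both bootstrap means are centred at $\bar x$, and $\tfrac43\sqrt n\,\bar x=M_n-U_n$. Applying \eqref{eq:be} to each bootstrap mean given the data, we obtain
\[
\sqrt n\,(\Delta,\Delta^\ast)/\|g\|^2\rightsquigarrow\big(UM,\;U'(M'+M-U)\big),
\]
where $(U',M')$ is an independent copy of $(U,M)$. Ties have probability $0$ in the limit.

For $t>0$ put $F(b,t)=\Pr\{U'(M'+b)>t\}$. By symmetry this equals both $\Pr\{U'(M'+b)<-t\}$ and $\tfrac12\Pr\{|U'|\,|M'+b|>t\}$, so it is a strictly increasing function of $|b|$. Condition on $|U|$ and $|M|$, and let $t=|UM|$ and $b_\pm=\big||M|\pm|U|\big|$. The pair $(UM,|M-U|)$ equals $(t,b_-)$ or $(-t,b_+)$, each with probability $1/2$. Therefore
\[
\lim_n\Pr(\Delta>\Delta^\ast)=\tfrac12\,\E\big[1-F(b_-,t)+F(b_+,t)\big]>\tfrac12 . \qedhere
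\]
\end{proof}

\section{Extension to unbounded kernels}
\label{app:unbounded}
Alongside boundedness, YLE list the condition $\E\sqrt{k(X,X)}<\infty$ under $Q_c,Q_h,Q_t$. Suppose that only this condition is kept. Split $k(\cdot,x)$ according to whether $k(x,x)\le K$, and apply Lemma~\ref{lem:variance} to the bounded part. The marginal law of every observed or resampled point is a mixture of the three arms. So the other part adds at most
\[
2\max_{R\in\{Q_c,Q_h,Q_t\}}\E_R\Big[\sqrt{k(X,X)}\;\ind\{k(X,X)>K\}\Big]
\]
to the expected distance of any sample mean from its centre. Letting $n\to\infty$ and then $K\to\infty$ shows that these distances tend to $0$, which gives \eqref{eq:limits} with $\opr(1)$ errors. This is all that Appendix~\ref{app:main} uses, apart from the level of the partial bootstrap.

For that step, assume also $\E_{Q_c}k(X,X)<\infty$, which makes $\sigma_c$ finite. Under $\cH_0$, Lemma~\ref{lem:variance} still gives $\hat u,\hat u^\ast=\Opr(n^{-1/2})$, so the expansions of $\Delta$ and $\Delta^\ast$ are unchanged. The Lindeberg central limit theorem then replaces \eqref{eq:be}. For $L^\ast$, the Lindeberg condition and the convergence of the variance hold almost surely, by the scalar strong law applied to $v$, $v^2$ and $v^2\ind\{|v|>j\}$ for integers $j$.

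\end{document}
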